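# A mesh-independent preconditioner with linear cost per application for the all-at-once system from the one-dimensional nonlinear tempered fractional diffusion equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The implicit Euler all-at-once system for a one-dimensional nonlinear tempered fractional diffusion equation is considered, with $M$ time steps and $N$ space intervals. The two diffusion coefficients are bounded, nonnegative and independent of time, and are otherwise arbitrary. The source term has Lipschitz constant $L$, and the time step satisfies $\tau L<1$. Zhao, Zhu, Gu, Zhao and Jian proved that a banded preconditioner for the Jacobian matrices of this system is nonsingular. Here, for each $0<\varepsilon\le 1/2$, a preconditioner is constructed for which all eigenvalues of the preconditioned Jacobian lie in $|z-1|\le\varepsilon$. In exact arithmetic it is factorized in $O(MN\log^2(1/\varepsilon))$ operations and applied in $O(MN\log(1/\varepsilon))$ operations, with absolute constants. One spatial set-up is also needed, which costs $O(N\log^2(N/\varepsilon))$ for fixed data and $\tau L\le1/2$. Firstly, the long-range weights are compressed on a hierarchy of clusters. Secondly, the discarded part is replaced by a tridiagonal matrix carrying the same weighted flux. Under step restrictions independent of the space mesh, a solver for the nonlinear system and a globally convergent parallel-in-time iteration follow.

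**Keywords:** Tempered fractional diffusion equation; All-at-once system; Discontinuous coefficients; M-matrix; Hierarchical matrix; Preconditioning

## 1. Introduction

This paper concerns the fast solution of the discretized nonlinear tempered fractional diffusion equation

$$
\begin{cases}
u_t=d_+(x)\,{}_a\mathbf D_x^{\alpha,\lambda}u+d_-(x)\,{}_x\mathbf D_b^{\alpha,\lambda}u+f(u,x,t), & a<x<b,\ 0<t\le T,\\
u(a,t)=u(b,t)=0,\qquad u(x,0)=u_0(x),
\end{cases}\tag{1.1}
$$

where $1<\alpha<2$, $\lambda\ge0$, $0\le d_\pm(x)\le d_{\max}$, and $f$ is Lipschitz in $u\in\mathbb R$ with constant $L$. The left derivative is

$$
{}_a\mathbf D_x^{\alpha,\lambda}u=\frac{e^{-\lambda x}}{\Gamma(2-\alpha)}\frac{\partial^2}{\partial x^2}\int_a^x\frac{e^{\lambda \xi}u(\xi,t)}{(x-\xi)^{\alpha-1}}\,d\xi-\alpha\lambda^{\alpha-1}u_x-\lambda^\alpha u,
$$

and the right derivative is its image under the reflection $x\mapsto a+b-x$.

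Such equations describe jump processes with exponentially damped tails, and they occur in finance and geophysics [1]. Their difference schemes [1, 2] lead to dense Toeplitz-like matrices. Zhao et al. [3] stacked all time levels of an implicit scheme into one system and solved it by Newton's method with a banded preconditioner. Their Theorem 4.1 states that this preconditioner is nonsingular when $d_+\ge d_->0$. They left the spectrum of the preconditioned Jacobian open, and their iteration counts grow under mesh refinement.

Mesh-independent results are known for more special operators. Lin, Ng and Sun [4] bounded the condition number of a splitting preconditioner for Riesz equations, where $d_+=d_-$. Lin and Ng [5] proved a mesh-independent GMRES rate for a sine transform preconditioner, again for Riesz equations, with positive Lipschitz coefficients. Lin et al. [6] treated one-sided equations under conditions on the shape and variation of the coefficient. Chen et al. [7] proved uniform multigrid convergence for a Riesz tempered problem. Recently, Khan et al. [8] found the asymptotic spectral distribution of preconditioned all-at-once matrices for one-sided equations with a smooth coefficient. Such distribution results allow outlying eigenvalues.

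Rank-structured solvers do apply to general $d_\pm$. Massei, Mazza and Robol [9] showed that the Grünwald matrix has off-diagonal rank $O(\log N\log(1/\eta))$ at normwise relative tolerance $\eta$. This leads to $N$ times a power of $\log N$ operations per time level. Moreover, the discrete operator has norm of order $h^{-\alpha}$, so a normwise perturbation argument requires $\eta\to0$ as $\tau h^{-\alpha}\to\infty$.

The main result of this paper, Theorem 4.1, gives a preconditioner with the same $O(MN)$ cost per application as a fixed band. After one near-linear spatial set-up, it places every eigenvalue in a prescribed disc about $1$. It requires $\tau L<1$, but no ordering, proportionality, continuity or positive lower bound for $d_\pm$. To the best of our knowledge, no such result was previously available for (1.1), even for $\lambda=0$.

Several ingredients come from earlier work.

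- The compression is of fast multipole type [10]. Raising the accuracy on coarser levels follows the idea of Sauter [11].
- Solving through a larger sparse system follows Chandrasekaran et al. [12].
- Bebendorf, Bollhöfer and Bratsch [13] obtained spectral equivalence for symmetric second-order problems by preserving test vectors during compression.
- Scaling a nonsymmetric matrix by a stationary weight, restoring its row and column sums, and measuring the error by its symmetric part come from the directed Laplacian solvers of Cohen et al. [14].

The new step is the flux correction (3.7) and its estimate in Theorem 3.1. Together they make a fixed expansion order sufficient on every mesh.

Section 2 recalls the scheme. Section 3 constructs and analyzes the spatial approximation. Section 4 treats the preconditioner and the nonlinear solvers. Section 5 gives two analytical examples, and Section 6 concludes.

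## 2. The implicit scheme and all-at-once system

### 2.1. The implicit scheme

Let $h=(b-a)/N$, $n=N-1$, $\tau=T/M$, $x_i=a+ih$, $t_j=j\tau$ and $d_{\pm,i}=d_\pm(x_i)$. Put $\gamma_m=(-1)^{m+1}\binom{\alpha}{m+1}$ for $m\ge1$, so that

$$
0<\gamma_1<1,\qquad \frac{\gamma_{m+1}}{\gamma_m}=\frac{m+1-\alpha}{m+2}\in(0,1).\tag{2.1}
$$

The tempered Grünwald weights are

$$
g_0=e^{h\lambda},\qquad g_1=-\alpha-e^{h\lambda}(1-e^{-h\lambda})^\alpha,\qquad g_{m+1}=\gamma_me^{-mh\lambda}\quad(m\ge1).
$$

By the binomial series their sum is zero. Let $G=(g_{i-k+1})_{i,k=1}^n$, where $g_m=0$ for $m<0$. With $D_\pm=\operatorname{diag}(d_{\pm,i})$, $B=\operatorname{tridiag}(-1,1,0)$ and $\beta=\alpha(h\lambda)^{\alpha-1}$, define

$$
K=h^{-\alpha}\big[-D_+G-D_-G^T+\beta(D_+-D_-)B\big].
$$

The nonlinear implicit scheme of [3] is

$$
(I+\tau K)u^j=u^{j-1}+\tau f^j(u^j),\qquad j=1,\dots,M,\tag{2.2}
$$

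where $f^j(u)_i=f(u_i,x_i,t_j)$ and $u_i^0=u_0(x_i)$.

**Lemma 2.1.** *There are numbers $\kappa_i\ge0$ and $q_{ik}\ge0$ such that*

$$
(Ku)_i=\kappa_iu_i+\sum_{k\ne i}q_{ik}(u_i-u_k).\tag{2.3}
$$

*For fixed $i$, the numbers $q_{ik}$ do not increase as $k$ moves away from $i$ on either side. If $m=|i-k|\ge2$, then*

$$
q_{ik}=h^{-\alpha}d_{\pm,i}\,\gamma_me^{-mh\lambda},\tag{2.4}
$$

*with the sign $+$ for $k<i$ and $-$ for $k>i$.*

**Proof.** Set $q_{ik}=-K_{ik}$. This gives (2.4) and

$$
h^\alpha q_{i,i-1}=d_{+,i}(g_2+\beta)+d_{-,i}(g_0-\beta),\qquad h^\alpha q_{i,i+1}=d_{+,i}g_0+d_{-,i}g_2 .
$$

The function $s^{\alpha-1}e^{-s}$ is largest at $s=\alpha-1$. Hence

$$
\beta/g_0\le\alpha(\alpha-1)^{\alpha-1}e^{1-\alpha}\le\alpha e^{1-\alpha}\le1 .
$$

Thus $h^\alpha q_{i,i\mp1}\ge d_{\pm,i}g_2$, and (2.1) gives nonnegativity and monotonicity.

Extend the formulas for $q_{ik}$ to all integers $k\ne i$. Since the $g_m$ sum to zero, $K_{ii}$ is the sum of all these numbers. Therefore (2.3) holds with $\kappa_i=\sum_{k\notin\{1,\dots,n\}}q_{ik}$. $\square$

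A matrix of the form (2.3) with nonnegative $\kappa_i$ and $q_{ik}$ will be called a *jump matrix*. If $X$ is a jump matrix and $\Theta$ is diagonal with entries at least $\theta>0$, then $\Theta+X$ is a strictly diagonally dominant M-matrix. Consequently,

$$
(\Theta+X)^{-1}\ge0\ \text{ entrywise},\qquad \|(\Theta+X)^{-1}\|_\infty\le1/\theta.\tag{2.5}
$$

### 2.2. The all-at-once system

From now on $\tau L<1$. By (2.5) and the contraction principle, (2.2) has a unique solution. The same holds with any jump matrix in place of $K$. Stacking the time levels gives

$$
\mathcal A\mathbf u=\tau\mathbf f(\mathbf u)+\mathbf v,\qquad \mathcal A=\operatorname{blktridiag}(-I,I+\tau K,0),\qquad \mathbf v=(u^0;0;\dots;0).\tag{2.6}
$$

Call a real diagonal matrix $C$ of order $Mn$ *admissible* if its entries lie in $[-L,L]$, and put

$$
J_C=\mathcal A-\tau C .
$$

Every Jacobian of (2.6) has this form. Even if $f$ is not differentiable, divided differences give $\mathbf f(\mathbf u)-\mathbf f(\mathbf w)=C(\mathbf u-\mathbf w)$ for an admissible $C$.

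We seek an approximation of $K$ that meets two requirements:

1. Its diagonal shifts can be inverted in $O(n)$ operations.
2. Its error is small relative to $K$, whatever the mesh and the coefficients.

Operation counts refer to exact arithmetic, and an evaluation of the data or of an elementary function counts as one operation. Constants in $O(\cdot)$ are absolute unless stated otherwise.

## 3. Accuracy and cost of the spatial approximation

### 3.1. The compressed matrix

Fix an integer $\ell\ge6$. For $\nu\ge0$ let

$$
s_\nu=2^\nu\ell,\qquad R_\nu=4\cdot2^{\lfloor\nu/4\rfloor},\qquad c_\nu(i)=\lceil i/s_\nu\rceil .
$$

A *cluster* of level $\nu$ is a nonempty level set of $c_\nu$ in $\{1,\dots,n\}$. The distance between two clusters of level $\nu$ is the absolute difference of their values of $c_\nu$. We stop at the first level with $s_\nu\ge n$, so the clusters form a binary tree.

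A pair $(i,k)$ is *near* if $|c_\nu(i)-c_\nu(k)|\le R_\nu$ on all levels. In particular, pairs with $|i-k|\le1$ are near. Any other pair is *far*, and its level is the largest $\nu$ for which $\Delta:=|c_\nu(i)-c_\nu(k)|>R_\nu$. Since $c_{\nu+1}=\lceil c_\nu/2\rceil$, maximality gives

$$
R_\nu<\Delta\le2R_{\nu+1}+1\le5R_\nu.\tag{3.1}
$$

Whether a pair has level $\nu$ depends only on its two clusters of level $\nu$.

For a far pair put $m=|i-k|$ and $\bar m=(\Delta+1)s_\nu$. Then $m>4\ell$ and $0<\bar m-m<2s_\nu$. For integers $z\ge0$, the Chu–Vandermonde identity in rising factorials reads

$$
\sum_{p=0}^z\frac{(-z)_p(x)_p}{(y)_p\,p!}=\frac{(y-x)_z}{(y)_z}.
$$

Take $z=\bar m-m$, $x=\alpha+1$ and $y=\alpha-\bar m$. By (2.1) the right side is $\gamma_m/\gamma_{\bar m}$. Hence

$$
\gamma_m=\gamma_{\bar m}\sum_{p\ge0}\xi_p,\qquad 
\xi_p=\prod_{t=0}^{p-1}\frac{\alpha+1+t}{1+t}\cdot\frac{\bar m-m-t}{\bar m-\alpha-t}.\tag{3.2}
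$$

Here $\xi_p$ is a polynomial of degree $p$ in $m$. It is positive for $p\le\bar m-m$ and zero for larger $p$.

For far pairs, define $\hat q_{ik}$ by inserting (3.2) in (2.4) and keeping only the terms $p<\ell$. For near pairs let $\hat q_{ik}=q_{ik}$. Let $\hat K_\ell$ be the jump matrix with data $\kappa_i$ and $\hat q_{ik}$, and put

$$
\rho_{ik}=q_{ik}-\hat q_{ik}\ge0,\qquad \delta_\ell=240(\ell+1)^32^{-\ell}.
$$

**Lemma 3.1.** *There are numbers $\eta_{ik}\ge0$ with $\rho_{ik}\le\eta_{ik}q_{ik}$ such that, for every $i$,*

$$
\sum_{k>i}\eta_{ik}\le\delta_\ell,\qquad\sum_{k<i}\eta_{ik}\le\delta_\ell .
$$

**Proof.** For near pairs take $\eta_{ik}=0$. For a pair of level $\nu$ and $0\le t<\bar m-m$,

$$
0<\frac{\bar m-m-t}{\bar m-\alpha-t}\le\frac{\bar m-m}{\bar m-\alpha}\le\frac{2s_\nu}{\Delta s_\nu}\le\frac2{R_\nu}.
$$

A product of $\ell$ consecutive factors $(\alpha+1+t)/(1+t)$ is at most $\prod_{t=0}^{\ell-1}(3+t)/(1+t)=\binom{\ell+2}2$. Therefore $\xi_{p+\ell}\le\eta_{ik}\xi_p$ for all $p\ge0$, where

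$$
\eta_{ik}=\binom{\ell+2}{2}2^{-\ell(1+\lfloor\nu/4\rfloor)}.
$$

Summing over $p$ gives $\rho_{ik}\le\eta_{ik}q_{ik}$.

By (3.1), at most $4R_\nu s_\nu$ indices on one side of $i$ form a pair of level $\nu$ with $i$. The four levels with $\lfloor\nu/4\rfloor=t$ therefore contribute at most $240\,\ell\,2^{5t}$ indices. Since $\ell\ge6$, either sum is at most

$$
240\,\ell\binom{\ell+2}2 2^{-\ell}\sum_{t\ge0}2^{(5-\ell)t}\le240\,\ell(\ell+1)(\ell+2)2^{-\ell}\le\delta_\ell.\qquad\square
$$

The growth of $R_\nu$ made these errors summable. It is also slow enough to keep the cost linear.

**Lemma 3.2.** *Let $Y$ be a complex tridiagonal matrix such that $X=\hat K_\ell+Y$ is nonsingular. After a factorization costing $O(n\ell^2)$ operations, each system $Xu=w$ can be solved in $O(n\ell)$ operations. After a preparation costing $O(n\ell^2)$, products with the strictly triangular parts of $(\hat q_{ik})$, or with their transposes, cost $O(n\ell)$.*

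**Proof.** If $n\le\ell$, dense linear algebra suffices. Otherwise $s_\nu<2n$ on every level, so level $\nu$ has at most $3n/s_\nu$ clusters.

*Step 1: a sparse formulation.* Define vectors in $\mathbb R^{2\ell}$ by

$$
\phi_i=\big(i^pe^{ih\lambda},\ i^pe^{-ih\lambda}\big)_{0\le p<\ell},\qquad 
\psi_i=\big(d_{+,i}\,i^pe^{-ih\lambda},\ d_{-,i}\,i^pe^{ih\lambda}\big)_{0\le p<\ell},
$$

where $i$ is the grid index. Write $Q\sim Q'$ if $Q$ and $Q'$ are clusters of a level $\nu$ whose pairs have level $\nu$. By (2.4) and (3.2), there is then a matrix $S_{QQ'}$ of order $2\ell$ with

$$
\hat q_{ik}=\psi_i^TS_{QQ'}\phi_k\qquad(i\in Q,\ k\in Q').
$$

The values $\gamma_{\bar m}$ have $\bar m\le 2n$ and are obtained from (2.1). Each $S_{QQ'}$ is formed in $O(\ell^2)$ operations by expanding a polynomial in $i-k$. There are $O(\sum_\nu R_\nu n/s_\nu)=O(n/\ell)$ of these matrices.

Attach to each cluster $Q$ unknowns $y_Q,z_Q\in\mathbb C^{2\ell}$ and the equations

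$$
y_Q=\begin{cases}\sum_{k\in Q}\phi_ku_k,&Q\text{ a leaf},\\ \sum_{Q'\text{ child of }Q}y_{Q'},&\text{otherwise},\end{cases}
\qquad z_Q=z_{\operatorname{parent}(Q)}+\sum_{Q'\sim Q}S_{QQ'}y_{Q'}.\tag{3.3}
$$

The parent term is omitted at the root. To a leaf $Q$ attach also the unknowns $u_i$, $i\in Q$, and the equations

$$
\sum_{k:\,(i,k)\text{ near}}X_{ik}u_k-\psi_i^Tz_Q=w_i\qquad(i\in Q).\tag{3.4}
$$

Equations (3.3) determine $y$ and $z$ from $u$ in $O(n\ell)$ operations, and then $\psi_i^Tz_Q$ is the sum of $\hat q_{ik}u_k$ over the far pairs. There are only $O(n\ell)$ near pairs. Restricting $Q'$ to one side of $Q$ gives the asserted triangular products. Exchanging $\phi$ and $\psi$ and transposing the $S_{QQ'}$ gives their transposes. These products also give the diagonal of $\hat K_\ell$.

Eliminating $y$ and $z$ reduces (3.4) to $Xu=w$. Hence the square system (3.3)–(3.4) is nonsingular. Each cluster carries equally many equations and unknowns, at most $5\ell$.

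*Step 2: boundary unknowns.* Let $Q$ have level $\nu$, and let $\mathcal T(Q)$ be its subtree. Call an unknown *interior* to $Q$ if it is attached to $\mathcal T(Q)$ and occurs in no equation outside $\mathcal T(Q)$. All other unknowns that are attached to $\mathcal T(Q)$, or occur in its equations, are *boundary unknowns* of $Q$.

By (3.1), a boundary unknown belongs to $Q$, to its parent, or to a cluster of some level $\nu'\le\nu$ lying within $5R_{\nu'}$ clusters of an end of $Q$. Their number is therefore

$$
O\Big(\ell\sum_{\nu'\le\nu}R_{\nu'}\Big)=O(\ell\,2^{\nu/4}).
$$

*Step 3: elimination.* Visit the clusters level by level, from the leaves to the root. At $Q$, remove its remaining interior unknowns by Gaussian elimination with row pivoting. Each earlier row operation took place in a subtree contained in $\mathcal T(Q)$ or disjoint from it. So these unknowns still occur only in equations of $\mathcal T(Q)$. The reduced matrix stays nonsingular, so a nonzero pivot always exists among the unused equations of $\mathcal T(Q)$. At the root all unknowns are interior.

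After the visit, the unused equations of $\mathcal T(Q)$ contain only boundary unknowns of $Q$. Their number equals the number of boundary unknowns attached to $\mathcal T(Q)$. The visit to $Q$ uses only its own equations and those left by its children. It therefore acts on an array with $O(\ell2^{\nu/4})$ rows and columns. The total costs of the factorization and of the substitutions are, respectively,

$$
\sum_\nu\frac{3n}{2^\nu\ell}\,O(\ell^32^{3\nu/4})=O(n\ell^2),\qquad 
\sum_\nu\frac{3n}{2^\nu\ell}\,O(\ell^22^{\nu/2})=O(n\ell).\qquad\square
$$

### 3.2. The flux correction

For fixed $\ell$, the matrix $\hat K_\ell$ is not yet an adequate approximation, as Example 2 will show. The correction uses a weight adapted to $d_\pm$. Put

$$
\sigma=\frac{1-\tau L}{T+\tau}.
$$

Let $\ell_0$ be the least integer with $\ell_0\ge\max(6,\log_2n)$ and $\delta_{\ell_0}h^{-\alpha}d_{\max}\le\sigma/(2n)$. Then

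$$
\ell_0=O\Big(\log\Big(N+\frac{Nd_{\max}}{\sigma h^\alpha}\Big)\Big),
$$

which is $O(\log N)$ for fixed data and $\tau L\le1/2$. Define $\pi\in\mathbb R^n$ by

$$
(\sigma I+\hat K_{\ell_0})^T\pi=\frac\sigma n\mathbf 1,\tag{3.5}
$$

where $\mathbf 1$ is the vector of ones. The inverse of $X$ in Lemma 3.2 is a block of the inverse of the extended matrix. Thus the transposed factors solve (3.5), at a total cost of $O(n\ell_0^2)$.

For $u,w\in\mathbb C^n$ let

$$
\langle u,w\rangle_\pi=\sum_i\pi_iu_i\bar w_i,\qquad |u|_\pi^2=\langle u,u\rangle_\pi,
$$

$$
\mathcal E(u)=\operatorname{Re}\langle(\sigma I+K)u,u\rangle_\pi,\qquad \mathcal D(u)=\sum_{i\ne k}\pi_iq_{ik}|u_i-u_k|^2 .
$$

**Lemma 3.3.** *One has $\pi_i>0$, $\sum_i\pi_i\le1$, and*

$$
2\mathcal E(u)\ge\mathcal D(u)+\sigma|u|_\pi^2+\frac{\sigma}{2n}\|u\|_2^2.\tag{3.6}
$$

**Proof.** The inverse of the matrix in (3.5) is nonnegative by (2.5) and has no zero row, so $\pi_i>0$. Summing the components of (3.5) gives $\sum_i\pi_i(\sigma+\kappa_i)=\sigma$, whence $\sum_i\pi_i\le1$.

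Let $\mu=(\sigma I+K)^T\pi$. The matrix $K-\hat K_{\ell_0}$ has a nonnegative diagonal. By Lemma 3.1 and (2.4), its other entries are at least $-\delta_{\ell_0}h^{-\alpha}d_{\max}$. Therefore

$$
\mu_i\ge\frac\sigma n-\delta_{\ell_0}h^{-\alpha}d_{\max}\ge\frac{\sigma}{2n}.
$$

Finally, (2.3) and the identity $2\operatorname{Re}[(u_i-u_k)\bar u_i]=|u_i-u_k|^2+|u_i|^2-|u_k|^2$ give

$$
2\mathcal E(u)=\mathcal D(u)+\sum_i\big(\pi_i(\sigma+\kappa_i)+\mu_i\big)|u_i|^2 .\qquad\square
$$

Regard $\pi_i\rho_{ik}$ as a flux from $i$ to $k$ that was lost in the compression. We restore it along the chain of neighbouring grid points between $i$ and $k$. Let

$$
\Phi_p^+=\sum_{i\le p<k}\pi_i\rho_{ik},\qquad\Phi_p^-=\sum_{k<p\le i}\pi_i\rho_{ik},
$$

so that $\Phi_n^+=\Phi_1^-=0$, and define

$$
(\tilde K_\ell u)_p=(\hat K_\ell u)_p+\frac{\Phi_p^+}{\pi_p}(u_p-u_{p+1})+\frac{\Phi_p^-}{\pi_p}(u_p-u_{p-1}).\tag{3.7}
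$$

**Theorem 3.1.** *The matrix $\tilde K_\ell$ is a jump matrix, and $\tilde K_\ell-\hat K_\ell$ is tridiagonal. It can be set up in $O(n(\ell+\ell_0)^2)$ operations. For all $u,w\in\mathbb C^n$,*

$$
|\langle(\tilde K_\ell-K)u,w\rangle_\pi|\le4\delta_\ell\,\mathcal E(u)^{1/2}\mathcal E(w)^{1/2}.\tag{3.8}
$$

**Proof.** The first assertion follows from (3.7) and $\Phi_p^\pm\ge0$. The fluxes satisfy

$$
\Phi_p^+-\Phi_{p-1}^+=\pi_p\sum_{k>p}\rho_{pk}-\sum_{i<p}\pi_i\rho_{ip},\qquad \Phi^+_0=0,
$$

and the reflected recurrence holds for $\Phi^-$. They are thus obtained from four products with the triangular parts of $(q_{ik})-(\hat q_{ik})$ and their transposes. These cost $O(n\log n)$ for $(q_{ik})$ by the FFT, and Lemma 3.2 covers $(\hat q_{ik})$. Adding the cost of (3.5) proves the set-up bound.

To prove (3.8), consider a pair with $k>i$. Since $u_i-u_k=\sum_{p=i}^{k-1}(u_p-u_{p+1})$, its contribution to $\langle(\tilde K_\ell-K)u,w\rangle_\pi$ is

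$$
\pi_i\rho_{ik}\Big[\sum_{p=i}^{k-1}(u_p-u_{p+1})\bar w_p-(u_i-u_k)\bar w_i\Big]
=\pi_i\rho_{ik}\sum_{p=i+1}^{k-1}(u_p-u_{p+1})(\bar w_p-\bar w_i).
$$

All such pairs together contribute

$$
\Sigma_+=\sum_i\pi_i\sum_{p=i+1}^{n-1}\theta_{ip}(u_p-u_{p+1})(\bar w_p-\bar w_i),\qquad \theta_{ip}=\sum_{k>p}\rho_{ik}.
$$

Lemma 3.1 and the monotonicity in Lemma 2.1 give $\theta_{ip}\le\delta_\ell q_{i,p+1}\le\delta_\ell q_{ip}$. Hence

$$
\theta_{ip}|u_p-u_{p+1}|\le\delta_\ell\,q_{ip}^{1/2}\Big(q_{ip}^{1/2}|u_p-u_i|+q_{i,p+1}^{1/2}|u_{p+1}-u_i|\Big).
$$

Let $\mathcal D_+$ and $\mathcal D_-$ be the parts of $\mathcal D$ with $k>i$ and $k<i$. The Cauchy–Schwarz inequality yields

$$
|\Sigma_+|\le2\delta_\ell\,\mathcal D_+(u)^{1/2}\mathcal D_+(w)^{1/2}.
$$

By reflection, the pairs with $k<i$ satisfy the same bound with $\mathcal D_-$. The sum of the two bounds is at most $2\delta_\ell\mathcal D(u)^{1/2}\mathcal D(w)^{1/2}$, and $\mathcal D\le2\mathcal E$ by (3.6). $\square$

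The proof of (3.8) compares only entries within one row of $K$. This is why no relation between the values of $d_\pm$ at different points is needed.

## 4. The preconditioned iterative method

The preconditioner for $J_C$ is

$$
P_C=\tilde{\mathcal A}-\tau C,\qquad\tilde{\mathcal A}=\operatorname{blktridiag}(-I,I+\tau\tilde K_\ell,0).
$$

It retains the diagonal part of the Jacobian, as suggested at the end of [3].

For the analysis, let $\Lambda\ge0$ be such that $r=1-\tau(\sigma+L+\Lambda)>0$. Define

$$
(\mathbf u,\mathbf w)=\sum_{j=1}^Mr^{2j-2}\langle u^j,w^j\rangle_\pi,
$$

$$
\|\mathbf u\|_\Lambda^2=\tau\sum_{j=1}^Mr^{2j-2}\mathcal E(u^j)+\tau\Lambda(\mathbf u,\mathbf u)+\frac r2\Big(|u^1|_\pi^2+r^{2M-2}|u^M|_\pi^2\Big).\tag{4.1}
$$

By (3.6), this is a Hilbert norm. The choice $\Lambda=0$ is always allowed and gives $r=(1-\tau L)M/(M+1)$. We also use the unweighted norm $\|\mathbf u\|_{\rm rms}=(Mn)^{-1/2}\|\mathbf u\|_2$.

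**Lemma 4.1.** *If $C$ is admissible, then $\operatorname{Re}(J_C\mathbf u,\mathbf u)\ge\|\mathbf u\|_\Lambda^2$. Suppose also that a matrix $P$ satisfies*

$$
|((P-J_C)\mathbf u,\mathbf w)|\le\eta\|\mathbf u\|_\Lambda\|\mathbf w\|_\Lambda
$$

*for all $\mathbf u,\mathbf w$, with $\eta<1$. Then $P$ is nonsingular and $\|I-P^{-1}J_C\|_\Lambda\le\eta/(1-\eta)$.*

**Proof.** Put $z^j=r^{j-1}u^j$ for $j\ge1$, and $z^0=0$. From $2|\langle z^{j-1},z^j\rangle_\pi|\le|z^{j-1}|_\pi^2+|z^j|_\pi^2$ for $j\ge2$ we get

$$
\operatorname{Re}\sum_j\langle z^j-rz^{j-1},z^j\rangle_\pi\ge(1-r)\sum_j|z^j|_\pi^2+\frac r2\big(|z^1|_\pi^2+|z^M|_\pi^2\big).
$$

The remaining terms of $\operatorname{Re}(J_C\mathbf u,\mathbf u)$ are at least $\tau\sum_j[\mathcal E(z^j)-(\sigma+L)|z^j|_\pi^2]$. Since $1-r=\tau(\sigma+L+\Lambda)$, the first claim follows.

Consequently $\operatorname{Re}(P\mathbf w,\mathbf w)\ge(1-\eta)\|\mathbf w\|_\Lambda^2$, so $P$ is nonsingular. For $\mathbf w=(I-P^{-1}J_C)\mathbf u$ we have $P\mathbf w=(P-J_C)\mathbf u$. Testing with $\mathbf w$ gives $(1-\eta)\|\mathbf w\|_\Lambda\le\eta\|\mathbf u\|_\Lambda$. $\square$

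**Lemma 4.2.** *Suppose $\tau L\le1/2$ and $r\ge1/4$. Then $\|\mathbf z\|_{\rm rms}\le4r^{-M}\|\mathbf z\|_\Lambda$ for every $\mathbf z$. If $J_C\mathbf z=(w;0;\dots;0)+\tau\mathbf b$ with $C$ admissible, then*

$$
\|\mathbf z\|_\Lambda\le\sqrt8\,\big(\|w\|_\infty+T\|\mathbf b\|_\infty\big).
$$

**Proof.** Here $\sigma\ge1/(4T)$. The last term of (3.6) gives $\|\mathbf z\|_\Lambda^2\ge\frac14\sigma Tr^{2M}\|\mathbf z\|_{\rm rms}^2$, which proves the first claim.

Next, $|\cdot|_\pi\le\|\cdot\|_\infty$ by Lemma 3.3. By (4.1) and (3.6),

$$
|z^1|_\pi^2\le\frac2r\|\mathbf z\|_\Lambda^2,\qquad \tau(\mathbf z,\mathbf z)\le\frac2\sigma\|\mathbf z\|_\Lambda^2 .
$$

Thus Lemma 4.1 gives

$$
\|\mathbf z\|_\Lambda^2\le|\langle w,z^1\rangle_\pi|+\tau|(\mathbf b,\mathbf z)|\le\Big(\sqrt{2/r}\,\|w\|_\infty+\sqrt{2T/\sigma}\,\|\mathbf b\|_\infty\Big)\|\mathbf z\|_\Lambda.\qquad\square
$$

For $0<\varepsilon\le1/2$, let $\ell(\varepsilon)$ be the least $\ell\ge6$ with $\delta_\ell\le\varepsilon/6$. It depends only on $\varepsilon$ and is $O(\log(1/\varepsilon))$. For instance, $\ell(1/2)=26$. The main result can now be stated.

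**Theorem 4.1.** *Let $1<\alpha<2$, $\lambda\ge0$, $d_{\pm,i}\ge0$ and $\tau L<1$. Let $0<\varepsilon\le1/2$ and $\ell=\ell(\varepsilon)$. For every admissible $C$ the following hold.*

1. *$P_C$ is nonsingular and $P_C^{-1}\ge0$ entrywise.*
2. *In the norm (4.1) with $\Lambda=0$,*
$$
\|I-P_C^{-1}J_C\|_0\le\varepsilon .
$$
*In particular, every eigenvalue $z$ of $P_C^{-1}J_C$ satisfies $|z-1|\le\varepsilon$.*
3. *After one set-up of cost $O(N(\ell+\ell_0)^2)$, which does not depend on $C$, the matrix $P_C$ is factorized in $O(MN\log^2(1/\varepsilon))$ operations. Each product with $P_C^{-1}$ then costs $O(MN\log(1/\varepsilon))$.*

**Proof.** The diagonal blocks of $P_C$ are $I-\tau C_j+\tau\tilde K_\ell$, where $C_j$ is the $j$th block of $C$. By (2.5) they have nonnegative inverses, and forward substitution proves the first claim.

Since $P_C-J_C=\tau I\otimes(\tilde K_\ell-K)$, Theorem 3.1 and the Cauchy–Schwarz inequality give the hypothesis of Lemma 4.1 with $\eta=4\delta_\ell\le2\varepsilon/3\le1/3$. Then $\eta/(1-\eta)\le\varepsilon$, which proves the second claim.

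Each diagonal block has the form $\tau(\hat K_\ell+Y)$ with $Y$ tridiagonal. Theorem 3.1 and Lemma 3.2 give the third claim. $\square$

The weight $\pi$ does not appear in the following error bound.

**Corollary 1.** *In Theorem 4.1, suppose $\tau L\le1/2$. Let $J_C\mathbf z=\tau\mathbf b$, $\mathbf z^{(0)}=0$ and $\mathbf z^{(k+1)}=\mathbf z^{(k)}+P_C^{-1}(\tau\mathbf b-J_C\mathbf z^{(k)})$. Then*

$$
\|\mathbf z-\mathbf z^{(k)}\|_{\rm rms}\le31\,Te^{2LT}\varepsilon^k\|\mathbf b\|_\infty .
$$

**Proof.** For $\Lambda=0$ one has $r\ge1/4$ and $r^{-M}\le e^{1+2LT}$. The error is $(I-P_C^{-1}J_C)^k\mathbf z$. Apply Theorem 4.1 and both parts of Lemma 4.2, noting that $4\sqrt8\,e<31$. $\square$

Since the cost depends only logarithmically on $\varepsilon$, the matrix $\tilde K_\ell$ can also replace $K$ in the nonlinear system itself. No initial guess and no derivative of $f$ is then required.

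**Algorithm 1** (solve (2.6) with tolerance $\varepsilon$).

1. Set up $\tilde K_\ell$ with $\ell=\ell(\varepsilon)$, and factorize $\tilde A=I+\tau\tilde K_\ell$.
2. Let $k_*$ be the least positive integer with $M(\tau L)^{k_*}\le\varepsilon$, and put $y^0=u^0$.
3. For $j=1,\dots,M$: start from $y=0$, repeat $y\leftarrow\tilde A^{-1}(y^{j-1}+\tau f^j(y))$ exactly $k_*$ times, and call the result $y^j$.

Below, $\mathbf u$ is the solution of (2.6), and $U=\|u^0\|_\infty+T\|\mathbf f(0)\|_\infty$.

**Theorem 4.2.** *Let $\tau L\le1/2$ and $0<\varepsilon\le1/2$. The output of Algorithm 1 satisfies*

$$
\|\mathbf y-\mathbf u\|_{\rm rms}\le33\,e^{2LT}\varepsilon\,U .
$$

*The total cost is $O(k_*MN\log(1/\varepsilon)+N(\ell+\ell_0)^2)$. If $M\ge(LT)^2$ and $\varepsilon\ge M^{-c}$ for some $c>0$, then $k_*\le\lceil2+2c\rceil$.*

**Proof.** Let $\tilde{\mathbf u}$ solve (2.6) with $\tilde{\mathcal A}$ in place of $\mathcal A$. Writing $\mathbf f(\tilde{\mathbf u})-\mathbf f(\mathbf u)=C(\tilde{\mathbf u}-\mathbf u)$ gives $P_C\tilde{\mathbf u}=J_C\mathbf u$. Hence $\|\tilde{\mathbf u}-\mathbf u\|_0\le\varepsilon\|\mathbf u\|_0$. Moreover, $J_{C'}\mathbf u=\mathbf v+\tau\mathbf f(0)$ for another admissible matrix $C'$. As in Corollary 1,

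$$
\|\tilde{\mathbf u}-\mathbf u\|_{\rm rms}\le31e^{2LT}\varepsilon U.\tag{4.2}
$$

Put $\theta=\tau L$. By (2.5), the map in Step 3 is a contraction with factor $\theta$ in the maximum norm. Its fixed point $\hat y^j$ satisfies

$$
\|y^j-\hat y^j\|_\infty\le\theta^{k_*}\|\hat y^j\|_\infty,\qquad(1-\theta)\|\hat y^j-\tilde u^j\|_\infty\le\|y^{j-1}-\tilde u^{j-1}\|_\infty .
$$

Likewise $(1-\theta)\|\tilde u^j\|_\infty\le\|\tilde u^{j-1}\|_\infty+\tau\|\mathbf f(0)\|_\infty$, so $(1-\theta)^j\|\tilde u^j\|_\infty\le U$. For $E_j=(1-\theta)^j\|y^j-\tilde u^j\|_\infty$ these inequalities give

$$
U+E_j\le(1+\theta^{k_*})(U+E_{j-1}),\qquad E_0=0 .
$$

Thus $E_j\le(e^\varepsilon-1)U\le2\varepsilon U$, and $\|\mathbf y-\tilde{\mathbf u}\|_\infty\le2e^{2LT}\varepsilon U$. Together with (4.2), this proves the error bound.

The cost follows from Lemma 3.2 and Theorem 3.1. Finally, $M\ge(LT)^2$ implies $\theta\le M^{-1/2}$, which gives the bound on $k_*$. $\square$

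Like the banded preconditioner of [3], $P_C$ is applied one time level after another. The circulant modification used in ParaDiag methods [15] removes this dependence. Let $P^\omega$ be $\tilde{\mathcal A}$ with $-\omega I$ inserted in block position $(1,M)$.

**Corollary 2.** *Let $M\ge2+8LT$, $\ell=26$ and $\omega=e^{-2-8LT}/6$. For every real initial vector, the iteration*

$$
\mathbf u^{(k+1)}=\mathbf u^{(k)}-(P^\omega)^{-1}\big(\mathcal A\mathbf u^{(k)}-\tau\mathbf f(\mathbf u^{(k)})-\mathbf v\big)
$$

*satisfies $\|\mathbf u^{(k)}-\mathbf u\|_{\Lambda}\le2^{-k}\|\mathbf u^{(0)}-\mathbf u\|_{\Lambda}$ with $\Lambda=3L$. If $\mathbf u^{(0)}=0$, then*

$$
\|\mathbf u^{(k)}-\mathbf u\|_{\rm rms}\le12e^{2+8LT}2^{-k}U .
$$

*After the spatial set-up, a product with $(P^\omega)^{-1}$ costs $O(MN\log M)$. It consists of scaled FFTs in time and $M$ independent spatial solves of cost $O(N)$.*

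**Proof.** Since $\sigma\le1/T$, we have $1-r\le(1+4LT)/M\le1/2$. Therefore $r^M\ge e^{-2-8LT}=6\omega$. For admissible $C$,

$$
((P^\omega-J_C)\mathbf z,\mathbf w)=\tau\big((I\otimes(\tilde K_\ell-K))\mathbf z,\mathbf w\big)+\tau(C\mathbf z,\mathbf w)-\omega\langle z^M,w^1\rangle_\pi .
$$

Bound these three terms by the three corresponding terms of (4.1). The constants are $4\delta_{26}$, $1/3$ and $2\omega r^{-M}$, and each is at most $1/3$. By the Cauchy–Schwarz inequality, Lemma 4.1 applies with $\eta=1/3$. Hence $\|I-(P^\omega)^{-1}J_C\|_\Lambda\le1/2$. Each step multiplies the error by a matrix of this form, which proves the first estimate. Lemma 4.2 gives the second.

Finally, conjugating $P^\omega$ with $\operatorname{diag}(\omega^{(j-1)/M})\otimes I$ makes it block circulant. The discrete Fourier transform then gives the diagonal blocks $(1-\omega^{1/M}\zeta)I+\tau\tilde K_\ell$, where $\zeta^M=1$. They are nonsingular because $P^\omega$ is, so Lemma 3.2 applies. $\square$

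## 5. Analytical examples

The first example shows that the banded preconditioner of [3] does not have the spectral property in Theorem 4.1. The second shows that the flux correction cannot be omitted. In both, $\lambda=0$, so that $g_0=1$ and $\sum_mg_m=\sum_mmg_m=0$.

**Example 1.** Let $d_+=d_-=1$, $f=0$ and $w_1=\tau h^{-\alpha}$. The preconditioner of [3] replaces $A=I-w_1(G+G^T)$ by the matrix $A_\ell$ in which the weights $g_m$, $m>\ell$, are dropped. The preconditioned all-at-once matrix is block triangular, so it has the eigenvalues of $A_\ell^{-1}A$.

Both $A$ and $A_\ell$ are symmetric. Gershgorin's theorem and $g_m\sim m^{-1-\alpha}/\Gamma(-\alpha)$ give

$$
\lambda_{\min}(A_\ell)\ge1+2w_1\sum_{m>\ell}g_m\ge c_\alpha w_1\ell^{-\alpha},
$$

where $c_\alpha>0$ depends only on $\alpha$. On the other hand,

$$
-\mathbf 1^TG\mathbf 1=\sum_{m\ne1}g_m\min(n,|m-1|)\le2 .
$$

The generalized Rayleigh quotient at $\mathbf 1$ therefore yields

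$$
\lambda_{\min}(A_\ell^{-1}A)\le\frac{\ell^\alpha}{c_\alpha}\Big(\frac{h^\alpha}{\tau}+\frac4n\Big).
$$

For $M=N$ and fixed $\ell$, as in the experiments of [3], this bound tends to zero like $N^{1-\alpha}$. Keeping the spectrum away from zero requires a bandwidth of order at least $N^{1-1/\alpha}$. In Theorem 4.1, the fixed order $\ell=26$ keeps it in $|z-1|\le1/2$.

**Example 2.** Let $d_+=1$, $d_-=0$, $f=1$ and $u_0=0$, and fix $\ell\ge6$. Let $\hat{\mathbf u}$ solve (2.6) with the uncorrected matrix $\hat K_\ell$ in place of $K$. We show that $\hat{\mathbf u}\to0$ as $h\to0$, whereas $\mathbf u$ does not.

Put $\chi_i=N-i$. The full Grünwald sum annihilates affine functions, and $\chi_N=0$. Hence

$$
(\hat K_\ell\chi)_i=h^{-\alpha}\sum_{k\le0}g_{i-k+1}(N-k)+\sum_{k<i}\rho_{ik}(i-k).
$$

For $i\le5\ell$ the first term is at least $h^{-\alpha}\gamma_{5\ell}$. For $i>5\ell$ take $k=(c_0(i)-5)\ell$. This pair has level $0$, with $\bar m=6\ell$ and $4\ell<m\le5\ell$, so the discarded term $\xi_\ell$ is positive. Only finitely many values of $m$ occur. Thus $\hat K_\ell\chi\ge ch^{-\alpha}\mathbf 1$ with $c=c(\alpha,\ell)>0$. Comparison at each time level, using (2.5), gives

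$$
0\le\hat u_i^j\le h^\alpha\chi_i/c\le(b-a)h^{\alpha-1}/c .
$$

Now take a nonzero function $0\le\varphi\in C_c^\infty(a,b)$. The Grünwald difference has a Fourier multiplier of modulus at most $|\xi|^\alpha$, so $K\varphi$ is bounded uniformly in $h$. For a small $c'>0$ independent of the mesh, $c'(\varphi+t_jK\varphi)\le\mathbf 1$. Comparison then gives $u_i^j\ge c't_j\varphi(x_i)$.

Therefore $\|\hat{\mathbf u}-\mathbf u\|_{\rm rms}/\|\mathbf u\|_{\rm rms}\to1$ for every fixed $\ell$. With the correction, (4.2) holds on every mesh.

## 6. Concluding remarks

A preconditioner has been constructed for the all-at-once system of (1.1) with arbitrary bounded nonnegative coefficients $d_\pm(x)$ and $\tau L<1$. Firstly, the nonsingularity statement of [3] is replaced, for the new preconditioner, by the bound $\|I-P_C^{-1}J_C\|_0\le\varepsilon$ on every mesh. After set-up and factorization, each application costs $O(MN\log(1/\varepsilon))$. Secondly, under the stated step restrictions, the same estimate gives nonlinear solvers that need no special initial guess, one of them parallel in time.

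The results concern one space dimension, time-independent coefficients and exact arithmetic. The constants have not been optimized, and no numerical experiments are reported. A floating-point implementation should replace the global monomials and exponentials in Lemma 3.2 by locally scaled bases. Its rounding error analysis, and the extension to several space dimensions, remain open.

## References

[1] F. Sabzikar, M. M. Meerschaert, J. Chen, Tempered fractional calculus, J. Comput. Phys. 293 (2015) 14–28.

[2] C. Li, W. Deng, High order schemes for the tempered fractional diffusion equations, Adv. Comput. Math. 42 (2016) 543–572.

[3] Y.-L. Zhao, P.-Y. Zhu, X.-M. Gu, X.-L. Zhao, H.-Y. Jian, A preconditioning technique for all-at-once system from the nonlinear tempered fractional diffusion equation, arXiv:1901.00635.

[4] X.-L. Lin, M. K. Ng, H.-W. Sun, A splitting preconditioner for Toeplitz-like linear systems arising from fractional diffusion equations, SIAM J. Matrix Anal. Appl. 38 (2017) 1580–1614.

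[5] X.-L. Lin, M. K. Ng, A τ-preconditioner for space fractional diffusion equation with non-separable variable coefficients, arXiv:2404.11390.

[6] X.-L. Lin, P. Lyu, M. K. Ng, H.-W. Sun, S. Vong, An efficient second-order convergent scheme for one-side space fractional diffusion equations with variable coefficients, arXiv:1902.08363.

[7] M. Chen, W. Bu, W. Qi, Y. Wang, Uniform convergence of multigrid finite element method for time-dependent Riesz tempered fractional problem, arXiv:1711.08209.

[8] M. F. Khan, A. Ilyas, R. Krause, S. Serra-Capizzano, C. Tablino-Possio, Structure-preserving preconditioning of discrete space-fractional diffusion equations with variable coefficient and θ-method, arXiv:2603.15122.

[9] S. Massei, M. Mazza, L. Robol, Fast solvers for two-dimensional fractional diffusion equations using rank structured matrices, arXiv:1804.05522.

[10] L. Greengard, V. Rokhlin, A fast algorithm for particle simulations, J. Comput. Phys. 73 (1987) 325–348.

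[11] S. A. Sauter, Variable order panel clustering, Computing 64 (2000) 223–261.

[12] S. Chandrasekaran, P. Dewilde, M. Gu, W. Lyons, T. Pals, A fast solver for HSS representations via sparse matrices, SIAM J. Matrix Anal. Appl. 29 (2006) 67–81.

[13] M. Bebendorf, M. Bollhöfer, M. Bratsch, On the spectral equivalence of hierarchical matrix preconditioners for elliptic problems, Math. Comp. 85 (2016) 2839–2861.

[14] M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. B. Rao, A. Sidford, A. Vladu, Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs, arXiv:1611.00755.

[15] M. J. Gander, J. Liu, S.-L. Wu, X. Yue, T. Zhou, ParaDiag: parallel-in-time algorithms based on the diagonalization technique, arXiv:2005.09158.
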